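\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PD}{\mathbb{P}_{\mathcal D}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Deb}{\mathrm{Deb}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\LL}{\mathrm{LL}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\logit}{logit}

\title{Sharp Calibration Thresholds for Ensemble-Based Debiasing Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble-based debiasing methods divide the output of a bias-only model out of a classifier's learning target. For two balanced classes, Xiong et al.\ proved that the debiasing performance falls with the calibration error of this model once the error passes a threshold, which they bounded using the range of the true bias posterior. We determine the exact worst-case threshold for any number $K$ of classes. We also show that, in the worst case, good debiasing can require a calibration error of order $K$ in log-odds. A one-sided regularity condition on the signal removes this obstruction and the need for a bounded range. Under it we prove quantitative rates of decline with no dependence on $K$. The threshold for out-of-distribution accuracy becomes quadratic in the bias that the bias-only model misses, and calibration is the best post-processing of that model up to a fourth-order term. Both orders are optimal.
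\end{abstract}

\section{Introduction}
A classifier that relies on dataset bias can fail when the correlation between the bias features and the label changes. Ensemble-based debiasing (EBD) methods such as PoE~\cite{clark}, DRiFt~\cite{he} and Inverse-Reweight~\cite{zhang} address this with a \emph{bias-only model}, whose predicted probabilities are discounted when the \emph{main model} is trained. Errors in these probabilities pass into the main model.

Xiong et al.~\cite{xiong} analyzed this effect and proposed MoCaD, which calibrates the bias-only model before debiasing. Their main theorem concerns two balanced classes and a level set of the bias-only model on which the true bias posterior lies in an interval of length $2\epsilon$. The debiasing performance is then monotone in the calibration error beyond a threshold. They bound the threshold by $2\epsilon$ when the signal has low certainty, and by $2\epsilon+C$ otherwise, where $C$ grows with the certainty. The theorem gives no rate of decline and does not say how far the calibrated model can be from the best one. A multi-class extension is mentioned but not stated.

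In this paper, we answer these questions for any number of classes. The central quantity is the \emph{residual bias}: the variation of the true bias posterior within a level set, which no calibrator can see. Our contributions are as follows.
\begin{itemize}
\item We find the exact worst-case threshold. It is the radius of the residual bias minus the margin of the signal (Theorem~\ref{thm:exact}). In the setting of~\cite{xiong}, it decreases from $2\epsilon$ to $0$ as the certainty grows. With many classes, perfect debiasing may be possible while every output with calibration error $o(K)$ has performance near zero (Theorem~\ref{thm:many}).
\item For regular signals, we replace the range by moments and prove rates of decline that do not depend on $K$ (Theorem~\ref{thm:main}). The threshold is of first order in the residual bias for the debiasing performance, and of second order for out-of-distribution accuracy. Neither order can be improved (Theorem~\ref{thm:tight}). For log-likelihood we find an exact second-order threshold without regularity (Theorem~\ref{thm:ll}).
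\item We deduce that, for regular signals, exact calibration maximizes out-of-distribution accuracy among all post-processings of the bias-only model, up to a fourth-order term (Corollary~\ref{cor:mocad}).
\end{itemize}

\section{Related Work}
\paragraph{Ensemble-based debiasing.} An exact bias-only model yields the signal posterior when signal and bias are independent given the label~\cite{clark,he}. Related optimality results for logit adjustment~\cite{menon}, logit correction~\cite{liu} and nuisance randomization~\cite{puli} also use the true correction. The closest result on an inexact bias-only model is Theorem~1 of~\cite{xiong}, and we know of no later strengthening of it. From that paper we take the level-set formulation and the idea of counting the predictions that flip when the output moves.

\paragraph{Calibration and grouping loss.} The variation of the true posterior within a level set is measured by the grouping loss~\cite{kull}. For binary decisions based on a score alone, Perez-Lebel et al.~\cite{perez} show that recalibration is optimal, and they bound the remaining regret by the grouping loss. An EBD decision depends on the whole input as well as on the score. Recalibration is then no longer optimal, and we determine by how much it can fail.

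\paragraph{Stability of the maximum.} Lemma~\ref{lem:slice} adapts the shifting argument from the privacy analysis of Report Noisy Max~\cite{dwork} and its version with a gap~\cite{ding}. Lemma~\ref{lem:gap} is the stability argument for perturbed leaders~\cite{kalai}. The cancellation in~\eqref{eq:cancel} leaves a product of two errors, as in doubly robust estimation~\cite{chern}. All three steps are proved below.

\section{Formalization of EBD Methods}
\label{sec:form}
Let $Y\in\{1,\dots,K\}$ have a positive prior $\pi$. The input $X=(X^S,X^B)$ consists of signal and bias features. As in~\cite{xiong}, they are independent given $Y$ under the training distribution $\PD$. Write
\[
s_k=\PD(Y=k\mid X^S),\qquad b_k=\PD(Y=k\mid X^B),
\]
and assume $b_k>0$. Then $\PD(Y=k\mid X)\propto s_kb_k/\pi_k$. The bias-only model $f_B$ maps $X^B$ to a positive probability vector $l$. The optimal main model of the three methods above is
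\begin{equation}
p^m_k\propto s_kb_k/l_k .
\end{equation}
For unbalanced labels, the ensemble is understood to use $l_k/\pi_k$ in place of $l_k$, so that $l=b$ recovers $s$.

We fix a level set $\cS$ of $f_B$ and vary the output $l$ assigned to it. Let $\mu$ be the unconditional law of $s$, and let $\nu$ be the law of $b$ given $\cS$. The calibrated output is $c=\E_\nu b=\PD(Y=\cdot\mid\cS)$. Define, coordinatewise,
\[
u=\log s,\qquad v=\log(b/c),\qquad t=\log(l/c).
\]
Here $v$ is the residual bias and $t$ is the calibration error. For a vector $h$, put $h_{ij}=h_i-h_j$ and $\|h\|=\max_{i,j}h_{ij}$. Only the differences $t_{ij}$ matter, so we let $t$ range over $\mathbb R^K$. The signal and the main model predict
\[
Y^S=\argmax_k u_k,\qquad \tilde Y_t=\argmax_k(u_k+v_k-t_k),
\]
with ties going to the smallest index.

Let $\Q$ be the test distribution under which $X^B$ and $(X^S,Y)$ keep their laws but are independent~\cite{puli}. We study
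\[
\Deb(t)=\PD(\tilde Y_t=Y^S\mid\cS),\qquad
\Acc(t)=\Q(\tilde Y_t=Y\mid\cS),\qquad
\LL(t)=\E_\Q[\log p^m_Y\mid\cS].
\]
The first is the debiasing performance of~\cite{xiong}, conditioned on $\cS$. The others are the out-of-distribution accuracy and log-likelihood.

With several classes, each pair of classes has its own calibration error. For $\|t'-t\|>0$, let
\[
g(t,t')=\min\{t_{ij}: t'_{ij}>t_{ij}\}
\]
be the smallest pairwise error that increases from $t$ to $t'$.

\begin{definition}[Threshold]
A real number $\delta$ is a threshold for a performance measure $F$ if $F(t')\le F(t)$ whenever $g(t,t')>\delta$.
\end{definition}

For $K=2$, this says that $F$ is non-increasing for $t_{12}>\delta$ and non-decreasing for $t_{12}<-\delta$. This is the monotonicity proved in~\cite{xiong}, written in log-odds.

\section{Analysis of the Bias-only Model}
We first allow arbitrary signals and then turn to regular ones. All proofs are in the appendix. Every lower bound uses balanced labels.

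\subsection{The Exact Threshold}
We say that the signal has \emph{margin} $\gamma\ge0$ if, almost surely, the largest coordinate of $s$ is at least $e^\gamma$ times every other coordinate. The first theorem shows that the margin offsets the residual bias one for one.

\begin{theorem}
\label{thm:exact}
Let $\rho=\esssup\|v\|<\infty$. For every $K$, every prior and every signal with margin $\gamma$, the number $\rho-\gamma$ is a threshold for $\Deb$.

Conversely, for every such $\nu$, every $\gamma\ge0$ and every $\delta<\rho-\gamma$, there is a balanced signal with margin $\gamma$ for which $\delta$ is a threshold for neither $\Deb$ nor $\Acc$.
\end{theorem}

To compare with~\cite{xiong}, we give the binary case in its parameters. Let $\sigma(x)=1/(1+e^{-x})$.

\begin{corollary}
\label{cor:binary}
Let $K=2$ and $\max_ks_k\ge\alpha$, where $\frac12\le\alpha<1$. Suppose $b_1\in(b_-,b_+)$ on $\cS$, where $b_\pm=l_0\pm\epsilon\in(0,1)$. Put
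\[
l_\pm=\sigma(\logit b_\pm\mp\logit\alpha),\qquad
\delta^*=\max\{0,\ l_+-b_-,\ b_+-l_-\}.
\]
On each side of $c_1$, $\Deb$ is non-increasing in $|l_1-c_1|$ for $|l_1-c_1|>\delta^*$. No smaller nonnegative function of $(l_0,\epsilon,\alpha)$ has this property.
\end{corollary}

The value $\delta^*$ equals $2\epsilon$ at $\alpha=\frac12$. It decreases strictly until it reaches $0$ at
\[
\alpha_0=\frac12+\frac{\epsilon}{2l_0(1-l_0)+2\epsilon^2}.
\]
The earlier bounds are $2\epsilon$ below $\alpha_0$ and $2\epsilon+C$ above it. The term $C$ accounts for an interval on which the performance is flat, and is not needed for monotonicity.

For $K\ge3$, the pairwise condition cannot be replaced by a lower bound on $\|t\|$, even along rays (Appendix~\ref{app:exact}). Moreover, small pairwise errors can each be useful, and they can accumulate across classes.

\begin{theorem}
\label{thm:many}
Fix $\rho>\gamma\ge0$, and consider problems with $\|v\|\le\rho$ and margin $\gamma$.
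\begin{itemize}
\item[(a)] If $\delta>\rho-\gamma$, then $\sup_{\|t\|\le(K-1)\delta}\Deb(t)=\sup_t\Deb(t)$. For every $K\ge2$ and $0\le\delta<\rho-\gamma$, this equality fails on some balanced problem.
\item[(b)] For every $\eta>0$ there is $\theta>0$ such that, for all large $K$, some balanced problem has
\[
\max_t\Deb(t)=1\qquad\text{and}\qquad\sup_{\|t\|\le\theta K}\Deb(t)\le\eta .
\]
\end{itemize}
\end{theorem}

Part (b) holds however small $\rho>\gamma$ is. Thus a narrow range of the bias posterior does not by itself justify calibration when there are many classes.

\subsection{Thresholds for Regular Signals}
The examples behind these lower bounds put atoms of the signal just on one side of a decision boundary. The following condition excludes this.

\begin{definition}[Regular signal]
Let $L>0$. The signal is $L$-regular if $u$, taken modulo constant vectors, has a Lebesgue density $\varphi$ such that
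\[
\varphi(u+a\e_k)\ge e^{-La}\varphi(u)\qquad\text{for all $u$, all $k$ and all $a\ge0$},
\]
where $\e_k$ is the $k$-th unit vector.
\end{definition}

The constant $L$ need not grow with $K$. For example, if $s\sim\mathrm{Dirichlet}(\beta)$, then $\varphi\propto\prod_ks_k^{\beta_k}$. Raising one logit by $a$ multiplies each $s_k$ by at least $e^{-a}$, so $L=\sum_k\beta_k$ works. Mixtures of $L$-regular laws are $L$-regular.

We no longer assume that $v$ is bounded. Put $\Lambda=2L+2$, assume $\E e^{(\Lambda+1)\|v\|}<\infty$, and define
\begin{equation}
\delta_1=\max_{i,j}\frac{2\,\E[e^{\Lambda\|v\|}(v_{ij})_+]}{\E e^{-\Lambda\|v\|}},\qquad
\delta_2=\max_{i,j}\frac{\E[(e^{\Lambda\|v\|}-1)\,|e^{v_i}-e^{v_j}|]}{\E e^{-\Lambda\|v\|}} .
\end{equation}
These behave like a first and a second moment. Indeed, if $\|v\|\le\rho$, the mean value theorem gives
\begin{equation}
\label{eq:orders}
\delta_1\le2e^{2\Lambda\rho}\,\E\|v\|,\qquad
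\delta_2\le\Lambda e^{(2\Lambda+1)\rho}\,\E\|v\|^2 .
\end{equation}
Our main theorem compares any two outputs of the bias-only model.

\begin{theorem}
\label{thm:main}
Let the signal be $L$-regular, with any $K$ and any prior. Let $\|t'-t\|>0$ and $g=g(t,t')$. Given $\cS$, let $D_1$ be the $\PD$-probability that exactly one of $\tilde Y_t,\tilde Y_{t'}$ equals $Y^S$. Let $D_2$ be the $\Q$-probability that exactly one of them equals $Y$. Then $D_1,D_2>0$, and
\begin{align}
\Deb(t)-\Deb(t')&\ge\Big(1-\frac{\delta_1}{g}\Big)D_1\qquad\text{if }g>0,\label{eq:deb}\\
\Acc(t)-\Acc(t')&\ge\int_0^{D_2}\tanh\Big(\frac{g-\delta_2+r/L}{2}\Big)\,dr .\label{eq:acc}
\end{align}
In particular, $\delta_1$ is a threshold for $\Deb$, $\delta_2$ is a threshold for $\Acc$, and the decline beyond each is strict.
\end{theorem}

Consider the binary case with $l_0$ and $L$ fixed and $\epsilon\to0$. A regular signal has certainty level $\alpha=\frac12$, so the earlier bound is $2\epsilon$. Since $v_{12}=(b_1-c_1)/(c_1c_2)+O(\epsilon^2)$, the threshold $\delta_1$ corresponds on the probability scale to
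\[
\E|b_1-c_1|+O(\epsilon^2)\le\epsilon+O(\epsilon^2).
\]
The threshold $\delta_2$ corresponds to $O(\operatorname{Var}b_1)=O(\epsilon^2)$, the order of the grouping loss.

The next theorem shows that the difference between the two orders is real.

\begin{theorem}
\label{thm:tight}
Fix $L>0$, and consider balanced binary problems with $L$-regular signals.
\begin{itemize}
\item[(a)] For every $\eta>0$, there is a problem in which $(1-\eta)\delta_1$ is not a threshold for $\Deb$.
\item[(b)] As $\rho\to0$, there are problems with $\|v\|=\rho$ almost surely in which every threshold for $\Acc$ is at least $(1-o(1))L\rho^2$, and
\[
\sup_t\Acc(t)-\Acc(0)\ge(1-o(1))L^3\rho^4/8 .
\]
\end{itemize}
\end{theorem}

So the leading constant of $\delta_1$ is optimal. By~\eqref{eq:orders}, $\delta_2$ is optimal up to an absolute factor when $L\ge1$. Some condition on the signal is also necessary, since Theorem~\ref{thm:exact} otherwise rules out every threshold for $\Acc$ below $\rho$.

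\subsection{The Threshold for Log-Likelihood}
For log-likelihood, a second-order threshold holds with no condition on the signal, and it can be found exactly.

\begin{theorem}
\label{thm:ll}
Suppose $\delta_3=\max_{i\ne j}\log\E e^{v_{ij}}$ is finite. Then $\delta_3$ is a threshold for $\LL$ for every $K$, prior and signal, and $\delta_3\le\E[e^{2\|v\|}\|v\|^2]$. For every such $\nu$, no smaller number is a threshold for all balanced signals.
\end{theorem}

\section{Guarantees for the MoCaD Framework}
The calibration stage of MoCaD aims at $t=0$. Inequality~\eqref{eq:acc} also holds below the threshold, so it tells us how good this target is.

\begin{corollary}
\label{cor:mocad}
For an $L$-regular signal and any $K$, the following hold.
\begin{itemize}
\item[(a)] For every $t$, $\ \sup_{t'}\Acc(t')-\Acc(t)\le\frac L4(\|t\|+\delta_2)^2$.
\item[(b)] For every $t$ and $0\le\lambda<\lambda'$, $\ \Acc(\lambda't)\le\Acc(\lambda t)+\frac L4\delta_2^2$.
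\item[(c)] If $D_2>2L\delta_2$ for the pair $(0,t')$, then $\Acc(0)>\Acc(t')$.
\end{itemize}
\end{corollary}

Averaging (a) over the level sets shows that no post-processing of $f_B$ beats exact calibration by more than $\frac L4\E\delta_2^2$, even if it is tuned on the test distribution. If $\|v\|\le1/\Lambda$, the bound on a level set is $O(\Lambda^3(\E\|v\|^2)^2)$. For $L\ge1$, Theorem~\ref{thm:tight}(b) matches this up to an absolute factor. Part (b) says that the accuracy is monotone along every ray, with no threshold, up to the same fourth-order term. Part (c) says that calibration strictly helps whenever it changes the correctness of more than a second-order fraction of the predictions.

\section{Conclusions and Future Work}
We determined the exact worst-case calibration threshold of EBD methods and showed that calibration can be far from optimal with many classes. For regular signals, we proved rates of decline that do not depend on the number of classes, and showed that calibration is optimal for out-of-distribution accuracy up to fourth order. The study is theoretical. Like the analysis in~\cite{xiong}, it assumes conditional independence and a population-optimal main model. It also concerns calibration of the whole probability vector. Finite-sample training, classwise calibration and trainable gates such as Learned-Mixin~\cite{clark} remain to be treated.

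\begin{thebibliography}{99}
\bibitem{chern} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 2018.
\bibitem{clark} C. Clark, M. Yatskar, and L. Zettlemoyer. Don't take the easy way out: Ensemble based methods for avoiding known dataset biases. \emph{EMNLP}, 2019.
\bibitem{ding} Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. \emph{PVLDB}, 13(3):293--306. arXiv:1904.12773.
\bibitem{dwork} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{he} H. He, S. Zha, and H. Wang. Unlearn dataset bias in natural language inference by fitting the residual. \emph{DeepLo Workshop}, 2019.
\bibitem{kalai} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.
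\bibitem{kull} M. Kull and P. Flach. Novel decompositions of proper scoring rules for classification: Score adjustment as precursor to calibration. \emph{ECML PKDD}, 2015.
\bibitem{liu} S. Liu, X. Zhang, N. Sekhar, Y. Wu, P. Singhal, and C. Fernandez-Granda. Avoiding spurious correlations via logit correction. \emph{ICLR}, 2023. arXiv:2212.01433.
\bibitem{menon} A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit, and S. Kumar. Long-tail learning via logit adjustment. \emph{ICLR}, 2021.
\bibitem{perez} A. Perez-Lebel, G. Varoquaux, S. Koyejo, M. Doutreligne, and M. Le Morvan. Decision from suboptimal classifiers: Excess risk pre- and post-calibration. \emph{AISTATS}, 2025. arXiv:2503.18025.
\bibitem{puli} A. Puli, L. H. Zhang, E. K. Oermann, and R. Ranganath. Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. \emph{ICLR}, 2022.
\bibitem{xiong} R. Xiong, Y. Chen, L. Pang, X. Cheng, Z. Ma, and Y. Lan. Uncertainty calibration for ensemble-based debiasing methods. \emph{NeurIPS}, 2021. arXiv:2111.04104.
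\bibitem{zhang} G. Zhang, B. Bai, J. Liang, K. Bai, S. Chang, M. Yu, C. Zhu, and T. Zhao. Selection bias explorations and debias methods for natural language sentence matching datasets. \emph{ACL}, 2019.
\end{thebibliography}

\appendix

\section{Useful Notations and Facts}
All probabilities below are conditional on $\cS$, and we write $z=u+v$. From $\E b=c$ and $\sum_kc_ke^{v_k}=1$ we get
\begin{equation}
\label{eq:mean}
\E e^{v_k}=1,\qquad \min_kv_k\le0\le\max_kv_k,\qquad |v_k|\le\|v\| .
\end{equation}

\paragraph{Joint laws.} Given $Y=k$, the law of $s$ is $(s_k/\pi_k)\mu$. By conditional independence, the law of $(s,b)$ under $\PD$ therefore has density
\begin{equation}
\label{eq:density}
\sum_ks_kb_k/\pi_k>0
\end{equation}
with respect to $\mu\otimes\nu$. Under $\Q$ the law is $\mu\otimes\nu$, and $Y$ is drawn from $s$.

\paragraph{Constructing problems.} Every $\mu$ with uniform mean, together with every $\nu$, comes from a balanced problem. To see this, give $\cS$ probability $1/(2K)$, and outside $\cS$ let $b$ be the positive constant vector that makes its overall mean uniform. Draw $Y$ from $b$, and draw $s$ from $Ks_k\mu$ given $Y=k$. Take $X^S=s$ and $X^B=(b,1_\cS)$.

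We specify signals by a few atoms, which contribute at most $1/K$ to each coordinate of $\E s$. To \emph{complete} such a signal means to put the remaining mass on the vertices $\e_k$ so that the mean is uniform. When $s=\e_k$, we have $p^m=\e_k$ and $\tilde Y_t=Y^S=Y=k$ for every $t$.

\section{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:binary}}
\label{app:exact}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\rho_{ij}=\esssup v_{ij}$, so that $\rho=\max_{i\ne j}\rho_{ij}$. Suppose $\tilde Y_t=i\ne j=\tilde Y_{t'}$. Then $t_{ij}\le z_{ij}\le t'_{ij}$. Equality cannot hold twice, because ties are always broken in the same way. Hence $t'_{ij}>t_{ij}$. If also $Y^S=j$, then $u_{ij}\le-\gamma$, so almost surely
\begin{equation}
\label{eq:pair}
g(t,t')\le t_{ij}\le u_{ij}+v_{ij}\le\rho_{ij}-\gamma .
\end{equation}
Thus, if $g(t,t')>\rho-\gamma$, almost no input is wrong at $t$ and right at $t'$.

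For the converse, take $i\ne j$ with $\delta<\rho_{ij}-\gamma$. Choose $a>\gamma$ and $\tau$ with $\delta<\tau<\rho_{ij}-a$. Give mass $1/K$ to
\begin{equation}
\label{eq:atom}
s\propto\e_i+e^a\e_j
\end{equation}
and complete the signal. Let $t=\tau\e_i$ and $t'=\rho_{ij}\e_i$, so $g(t,t')=\tau>\delta$. On the atom~\eqref{eq:atom}, $\tilde Y_t=i$ whenever $v_{ij}>\tau+a$, which has positive probability. In contrast, $\tilde Y_{t'}=j$ almost surely. Since $s_j>s_i$, both $\Deb$ and $\Acc$ are strictly larger at $t'$.
\end{proof}

In this example the performance depends only on $t_{ij}$. If $K\ge3$ and $\rho>\gamma$, we may take $\tau>0$ and add an arbitrarily large third coordinate to $t$. Then $\Deb(\lambda t)>\Deb(t)$ for large $\lambda$. So no bound on $\|t\|$ in terms of $\rho$ and $\gamma$ guarantees monotonicity along rays.

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
The signal has margin $\gamma=\logit\alpha$. We have $t_{12}=\logit l_1-\logit c_1$ and $\rho_{12}\le\logit b_+-\logit c_1$. By~\eqref{eq:pair}, $\Deb$ is non-increasing for $l_1>l_+$. Symmetrically, it is non-decreasing for $l_1<l_-$. Since $b_-<c_1<b_+$, the first claim follows.

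Now let $0\le\delta<l_+-b_-$. Give $b_1$ a small atom just below $b_+$, and put the remaining mass just above $b_-$. Then $c_1$ is arbitrarily close to $b_-$. The signal~\eqref{eq:atom}, with $(i,j)=(1,2)$ and $a$ close to $\gamma$, gives a strict increase of $\Deb$ starting from a value of $l_1$ arbitrarily close to $l_+$. This value can therefore satisfy $l_1-c_1>\delta$. The case $0\le\delta<b_+-l_-$ is symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:many}}
\begin{proof}[Proof of (a)]
Let $\delta>\rho-\gamma$. Given $t'$, sort its coordinates and shorten to $\delta$ every consecutive gap that exceeds $\delta$. The resulting $t$ has $\|t\|\le(K-1)\delta$. If $t'_{ij}>t_{ij}$, then $i$ lies above $j$ and a shortened gap separates them, so $t_{ij}\ge\delta$. Theorem~\ref{thm:exact} gives $\Deb(t)\ge\Deb(t')$.

Now let $0\le\delta<\rho-\gamma$, and choose $a\in(\gamma,\rho-\delta)$. Let $b\propto\exp(\rho\e_J)$ with $J$ uniform. Then $c$ is uniform and $\|v\|=\rho$. For each $k<K$, give mass $1/(2K)$ to $s\propto e^a\e_k+\e_{k+1}$, and complete the signal. The choice $t_k=k\rho$ has $\Deb(t)=1$. Conversely, the event $J=k+1$ shows that $\Deb(t)=1$ requires $t_{k+1}-t_k\ge\rho-a>\delta$ for each $k<K$. Hence it requires $\|t\|>(K-1)\delta$. Since $\Deb$ takes finitely many values, the restricted supremum is below $1$.
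\end{proof}

\begin{proof}[Proof of (b)]
Put
\[
a=(\rho+\gamma)/2,\qquad d=\rho-a,\qquad w=\lceil\sqrt K\rceil,\qquad M=a+\rho+\log K .
\]
Fix $q\in(0,1)$ and an integer $n\ge1$.

\emph{The problem.} Let $b_k\propto e^{\rho\xi_k}$, where the $\xi_k$ are independent Bernoulli$(q)$ variables. Then $c$ is uniform and $\|v\|\le\rho$. The density~\eqref{eq:density} is at most $e^\rho$. For $k\le K-w$, the signal of \emph{type} $k$ is proportional to the vector whose $j$-th coordinate is
\[
0\ \ (j<k),\qquad 1\ \ (j=k),\qquad e^{-a}\ \ (k<j\le k+w),\qquad e^{-a}/K\ \ (j>k+w).
\]
Each such vector has sum at least $1+we^{-a}$. Each coordinate has sum at most $1+(w+1)e^{-a}$ over all types. We may therefore give each type mass $w/((w+1)K)$ and complete the signal. The vertices receive total mass $O(K^{-1/2})$. The margin is at least $a>\gamma$, and $t_k=k\rho$ gives $\Deb(t)=1$.

\emph{Types that are often misclassified.} Fix any $t$. Call type $k$ \emph{good} if
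\begin{itemize}
\item[(i)] fewer than $n$ indices $j\in(k,k+w]$ have $t_j<t_k+d$, and
\item[(ii)] $t_j\ge t_k-M$ for all $j>k$.
\end{itemize}
If (ii) fails at $j$, then $(z-t)_{jk}>-a-\log K-\rho+M=0$, so type $k$ is always misclassified. If (i) fails, each of $n$ indices $j$ beats $k$ when $\xi_j=1$ and $\xi_k=0$. So a type that is not good is classified correctly with $\nu$-probability at most $q+(1-q)^n$.

\emph{Counting good types.} Split the types into at most $w$ blocks of at most $w$ consecutive indices. In a block with $N'\ge1$ good types, start at the first one. Suppose we are at $k$ and at least $n$ later good types remain in the block. By (i), one of the next $n$ good types has $t_j\ge t_k+d$, and we move to it. This gives at least $N'/n-1$ steps. By (ii), passing to the first good type of a later block lowers $t$ by at most $M$. If there are $N$ good types in all, joining these chains gives
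\[
\|t\|\ge d(N/n-w)-Mw .
\]
For $\|t\|\le\theta K$, we conclude that
\[
\Deb(t)\le e^\rho\Big[q+(1-q)^n+\frac{n\theta}{d}+\frac{n(M+d)w}{dK}+O(K^{-1/2})\Big].
\]
Choose $q$, then $n$, then $\theta$, so that each of the first three terms is at most $e^{-\rho}\eta/4$. The last two terms tend to zero as $K\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:mocad}}
Modulo constants, every vector is a nonnegative combination of the $\e_k$. Regularity therefore implies $\varphi>0$ everywhere. Since $u$ has a density, ties have probability zero.

Fix $t,t'$ and an ordered pair $(i,j)$ with $t'_{ij}>t_{ij}$. Only for such pairs can the event
\[
T_{ij}=\{\tilde Y_t=i,\ \tilde Y_{t'}=j\},\qquad i\neq j,
\]
occur. Up to ties, $T_{ij}$ says that $x=z_{ij}$ lies in $(t_{ij},t'_{ij})$ and that $u$ belongs to the slice
\[
\Sigma(x,v)=\big\{u:\ (u+v)_{ij}=x,\quad (u+v)_{kj}<\min(x+t_{ki},\,t'_{kj})\ \text{ for all }k\notin\{i,j\}\big\}.
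\]
We equip the slice with Lebesgue measure in the coordinates $(u_{kj})_{k\notin\{i,j\}}$. For $K=2$ it is one point of mass one. With $s=\mathrm{softmax}(u)$, define
\[
\omega_1(u,v)=1\big\{\max(u_i,u_j)=\max_ku_k\big\}\sum_k\frac{s_kc_ke^{v_k}}{\pi_k},\qquad
\omega_2(u,v)=s_i+s_j,
\]
and let $\kappa_n(x,v)=\int_{\Sigma(x,v)}\omega_n(u,v)\varphi(u)\,du$ for $n=1,2$. By~\eqref{eq:density} and Fubini's theorem,
\begin{equation}
\label{eq:D}
D_n=\sum_{(i,j):\,t'_{ij}>t_{ij}}\int_{t_{ij}}^{t'_{ij}}\E\,\kappa_n(x,v)\,dx,
\end{equation}
where the dependence of $\kappa_n$ on $(i,j)$ is suppressed. Both weights are positive when all other logits are low enough. Hence $\kappa_n>0$ and $D_n>0$. Also, $\omega_n(\cdot,0)$ is bounded, so $\kappa_n(x,0)<\infty$ for almost every $x$. We consider only such $x$.

We first prove two lemmas. The first moves only two logits, which is why $K$ does not appear in the bounds.

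\begin{lemma}
\label{lem:slice}
We have
\[
\Big|\log\frac{\kappa_1(x,v)}{\kappa_1(x,0)}\Big|\le\Lambda\|v\|,\qquad
\Big|\log\frac{\kappa_2(x,v)}{\kappa_2(x,0)}\Big|\le2L\|v\| .
\]
\end{lemma}
\begin{proof}
Let $(v^0,v^1)$ be $(0,v)$ or $(v,0)$. Put $h=v^1-v^0$ and $m=\max_kh_k$. Consider the translation
\[
u\mapsto\bar u=u+(m-h_i)\e_i+(m-h_j)\e_j .
\]
From $u+v^0$ to $\bar u+v^1$, coordinates $i$ and $j$ rise by $m$, and every other coordinate rises by at most $m$. So the translation maps $\Sigma(x,v^0)$ into $\Sigma(x,v^1)$, and it preserves the slice measure.

Both shifts lie in $[0,\|v\|]$. Hence $\varphi(\bar u)\ge e^{-2L\|v\|}\varphi(u)$. Neither $s_i+s_j$ nor the indicator in $\omega_1$ decreases. Each $s_k$ is multiplied by at least $e^{-\|v\|}$, and $e^{v^1_k}\ge e^{-\|v\|}e^{v^0_k}$ by~\eqref{eq:mean}. Integrating gives
\[
\kappa_1(x,v^1)\ge e^{-\Lambda\|v\|}\kappa_1(x,v^0),\qquad
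\kappa_2(x,v^1)\ge e^{-2L\|v\|}\kappa_2(x,v^0).
\]
The two choices of $(v^0,v^1)$ prove the lemma.
\end{proof}

\begin{lemma}
\label{lem:gap}
Let $G$ be the gap between the two largest coordinates of $z-t$. Then $\Q(G<y)\le Ly$ for all $y\ge0$.
\end{lemma}
\begin{proof}
Fix $v$, and let $R_k$ be the set of $u$ with $\tilde Y_t=k$. Then $R_k+y\e_k\subseteq R_k\cap\{G\ge y\}$. By regularity, this translate has at least $e^{-Ly}$ times the probability of $R_k$. Summing over $k$ and averaging over $v$ gives $\Q(G\ge y)\ge e^{-Ly}\ge1-Ly$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:deb}]
On $T_{ij}\cap\{Y^S\in\{i,j\}\}$, the new prediction is right exactly when $u_{ij}<0$, that is, when $v_{ij}>x$. Here $x>t_{ij}\ge g>0$. Using Lemma~\ref{lem:slice} twice,
\[
\E[\kappa_1(x,v)1\{v_{ij}>x\}]
\le\frac{\kappa_1(x,0)}{g}\,\E[e^{\Lambda\|v\|}(v_{ij})_+]
\le\frac{\delta_1}{2g}\,\kappa_1(x,0)\,\E e^{-\Lambda\|v\|}
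\le\frac{\delta_1}{2g}\,\E\kappa_1(x,v).
\]
Integrate and sum as in~\eqref{eq:D}. The probability $W$ of being wrong at $t$ and right at $t'$ is then at most $\delta_1D_1/(2g)$. Since $\Deb(t)-\Deb(t')=D_1-2W$, the claim follows.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:acc}]
On the slice, $s_i/(s_i+s_j)=\sigma(x-v_{ij})$. So the densities in $x$ of the events $T_{ij}\cap\{Y=i\}$ and $T_{ij}\cap\{Y=j\}$ under $\Q$ are
\[
N_i(x)=\E[\kappa_2(x,v)\sigma(x-v_{ij})],\qquad
N_j(x)=\E[\kappa_2(x,v)\sigma(v_{ij}-x)].
\]
Define
\[
F=\frac{\kappa_2(x,v)}{\kappa_2(x,0)}\cdot\frac{1+e^x}{e^{v_i}+e^{x+v_j}},
\qquad\text{so that}\qquad
\frac{N_j(x)}{N_i(x)}=e^{-x}\,\frac{\E[Fe^{v_i}]}{\E[Fe^{v_j}]} .
\]
The second factor of $F$ is the reciprocal of a convex combination of $e^{v_i}$ and $e^{v_j}$. Lemma~\ref{lem:slice} and~\eqref{eq:mean} thus give $|\log F|\le(2L+1)\|v\|$. In particular,
\[
|F-1|\le e^{\Lambda\|v\|}-1,\qquad \E[Fe^{v_j}]\ge\E e^{-\Lambda\|v\|}.
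\]
Because $c$ is calibrated, $\E e^{v_i}=\E e^{v_j}$. The first-order term therefore cancels:
\begin{equation}
\label{eq:cancel}
\E[Fe^{v_i}]-\E[Fe^{v_j}]=\E[(F-1)(e^{v_i}-e^{v_j})]\le\delta_2\,\E[Fe^{v_j}] .
\end{equation}
Hence $N_j/N_i\le(1+\delta_2)e^{-x}\le e^{\delta_2-x}$, which implies
\[
N_i(x)-N_j(x)\ge\big(N_i(x)+N_j(x)\big)\tanh\frac{x-\delta_2}{2}.
\]

Let $\mathcal E$ be the event that exactly one of the two predictions equals $Y$, so $\Q(\mathcal E)=D_2$. On $T_{ij}$ we have $x=t_{ij}+(z-t)_{ij}\ge g+G$. Integrating over $x$ and summing over pairs gives
\[
\Acc(t)-\Acc(t')\ge\E_\Q\Big[1_{\mathcal E}\tanh\frac{g-\delta_2+G}{2}\Big].
\]
By Lemma~\ref{lem:gap}, $\Q(G<y\mid\mathcal E)\le Ly/D_2$. So, given $\mathcal E$, the gap $G$ stochastically dominates the uniform law on $[0,D_2/L]$. Since $\tanh$ is increasing, \eqref{eq:acc} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mocad}]
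Outputs that differ by a constant vector have the same accuracy. For any other pair, put $m=(\delta_2-g)_+$. The integrand in~\eqref{eq:acc} is at least $-\frac12(m-r/L)_+$. Hence
\[
\Acc(t')-\Acc(t)\le Lm^2/4 .
\]
Part (a) follows from $g(t,t')\ge-\|t\|$, and part (b) from $g(\lambda t,\lambda't)\ge0$. For (c), note that $g(0,t')=0$. The integral over $[0,2L\delta_2]$ vanishes because $\tanh$ is odd, and the integrand is positive afterwards.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}
Write $U=u_{12}$, $V=v_{12}$ and $\tau=t_{12}$. The main model predicts class $1$ when $U>\tau-V$. For $K=2$, regularity says that $\log\varphi$ is $L$-Lipschitz in $U$. The labels are balanced exactly when $\E\tanh(U/2)=0$.

\begin{proof}[Proof of (a)]
Take $\varphi(U)=\frac L2e^{-L|U|}$. Choose $q\in(\frac12,1)$ with $1/(2q)>1-\eta$. Let $b_1=\frac12+(1-q)\zeta$ with probability $q$, and $b_1=\frac12-q\zeta$ otherwise. Then $c_1=\frac12$. As $\zeta\to0^+$, the two values of $V$ satisfy $V_+\sim4(1-q)\zeta$ and $V_-\sim-4q\zeta$, so $\delta_1\sim2qV_+$.

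A debiasing error occurs when $U$ lies between $0$ and $\tau-V$. The density~\eqref{eq:density} tends to $1$ uniformly. Thus, uniformly for $0<\tau<V_+$,
\[
\Deb'(\tau)=\tfrac L2\big(q-(1-q)\big)+o(1)>0 .
\]
Every threshold is therefore at least $V_+$, which exceeds $(1-\eta)\delta_1$ for small $\zeta$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $b_1=\sigma(\pm\rho)$ with equal probabilities, so $c_1=\frac12$ and $V=\pm\rho$. For $a\ge0$, let $\varphi$ be the density whose logarithm is continuous and has slopes $L,-L,L,-L$ on
\[
(-\infty,-2\rho],\qquad[-2\rho,2\rho],\qquad[2\rho,2\rho+a],\qquad[2\rho+a,\infty).
\]
For $a=0$ this is a Laplace density centered at $-2\rho$, so $\E\tanh(U/2)<0$. For fixed $a>0$ and $\rho\to0$, it tends in $L^1$ to a Laplace density centered at $a$, for which the expectation is positive. By continuity, we can choose $a=a(\rho)\to0$ that balances the labels. Then $\varphi(0)\to L/2$.

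For small $\rho$ and $0\le\tau\le L\rho^2$, both values of $\tau-V$ lie in $[-2\rho,2\rho]$. Therefore
\begin{align*}
\Acc'(\tau)&=-\E\Big[\varphi(\tau-V)\tanh\frac{\tau-V}{2}\Big]\\
&=\frac{\varphi(0)e^{-L\tau}}{2}\Big[e^{L\rho}\tanh\frac{\rho-\tau}{2}-e^{-L\rho}\tanh\frac{\rho+\tau}{2}\Big]
=\frac{\varphi(0)}{2}\big(L\rho^2-\tau+O(\rho^3)\big),
\end{align*}
uniformly in $\tau$. So $\Acc$ increases strictly up to $\tau=L\rho^2-O(\rho^3)$. Integrating over $[0,L\rho^2]$ gives $\Acc(L\rho^2)-\Acc(0)=(1+o(1))L^3\rho^4/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ll}}
\begin{proof}
Since $\delta_3<\infty$, we have $\E\|v\|<\infty$. Up to a finite constant,
\[
\LL(t)=-\sum_k\pi_kt_k-\E_{\mu\otimes\nu}\log\sum_ks_ke^{v_k-t_k}.
\]
For a set $I$ of classes, write $s(I)=\sum_{i\in I}s_i$, and likewise for $p^m$. The derivative of $\LL$ in the direction $1_I$ is $\E_{\mu\otimes\nu}[p^m(I)-s(I)]$.

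Let $g=g(t,t')>\delta_3$. Modulo constants, $t'-t$ is a positive combination of the indicators of its proper upper level sets. It suffices to show that the derivative in each such direction $1_I$ is nonpositive at every point $\bar t$ of the segment from $t$ to $t'$. For $i\in I$ and $j\notin I$ we have $t'_{ij}>t_{ij}$, so $\bar t_{ij}\ge g$.

Fix $s$. If $s(I)\in\{0,1\}$, then $p^m(I)=s(I)$. Otherwise, the inequality between arithmetic and harmonic means gives
\[
\frac{p^m(I)}{p^m(I^c)}
\le e^{-g}\,\frac{\sum_{i\in I}s_ie^{v_i}}{\sum_{j\notin I}s_je^{v_j}}
\le e^{-g}\sum_{i\in I,\ j\notin I}\frac{s_is_j}{s(I^c)^2}\,e^{v_{ij}} .
\]
The $\nu$-expectation of the right side is at most $s(I)/s(I^c)$. The map $y\mapsto y/(1+y)$ is increasing and concave, so Jensen's inequality yields $\E_\nu p^m(I)\le s(I)$. Thus $\delta_3$ is a threshold.

For the bound on $\delta_3$, we use~\eqref{eq:mean}:
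\[
\log\E e^{v_{ij}}\le\E e^{v_{ij}}-1=\E[(e^{v_i}-e^{v_j})(e^{-v_j}-1)]\le\E[e^{2\|v\|}\|v\|^2].
\]

Finally, let $\delta<\delta_3$. Choose $i\ne j$ and $\tau$ with $\delta<\tau<\log\E e^{v_{ij}}$. Give mass $1/K$ to the atom~\eqref{eq:atom} and complete the signal. At $t=\tau\e_i$, the derivative of $\LL$ in the direction $\e_i$ is
\[
\tfrac1K\big[\E\,\sigma(v_{ij}-\tau-a)-\sigma(-a)\big].
\]
Multiplied by $Ke^a$, this tends to $\E e^{v_{ij}-\tau}-1>0$ as $a\to\infty$, by monotone convergence. For large $a$, a small step from $t$ in the direction $\e_i$ therefore increases $\LL$, although $g=\tau>\delta$.
\end{proof}

\end{document}
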